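# Heterogeneous Treatment Effects in Panel Data under Every Treatment Pattern

Claude

*Autonomous unpublished manuscript*

## Abstract

Estimators of treatment effects in low-rank panels come with identification conditions that tie the treatment pattern to the unknown baseline. We show that these conditions can be dropped when the latent factors are continuous. Under every treatment pattern, even one chosen after seeing the baseline, each effect that a two-way fixed effects regression identifies remains identified in the presence of $r$ interactive factors. For fixed $r$, this holds for trees with polynomially many leaves. If the factors contain a Gaussian component, the number of leaves can be proportional to $\min(n,T)$, and the variance exceeds that of two-way fixed effects by only a constant factor. For exogenous designs with up to $\min(n,T)^2$ parameters, apart from a logarithm, we show that one computable number determines the strength of identification. In all these settings we compute the global least squares estimator in polynomial time and prove that it is asymptotically normal and efficient. We also obtain polynomial rates for Lipschitz effects under every pattern, and the minimax rate with at most two covariates or a well-conditioned design.

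## 1 Introduction

An analyst records an outcome for $n$ units over $T$ periods, and some of the cells have been treated. The effect of a treatment may change with the covariates of a cell, and the goal is to learn how. A common model takes the untreated outcomes to be a low-rank matrix plus noise. This lets treatment be assigned on the basis of unobserved trends, which biases two-way fixed effects (TWFE) regression.

Farias, Li and Peng [9] estimate an average effect in this model for general treatment patterns. Levi, Paulson, Perakis and Zhang [13] add a regression tree and estimate one effect for each of $O(\log n)$ leaves. Both papers assume that the treatment matrices are far from the singular spaces of the baseline. These conditions involve the unknown baseline, and they exclude ordinary examples. Let the baseline be $(z/n)(t/T)$, and treat the upper half of the units in the second half of the sample. A ratio that [9] requires to be below $1$ is then about $27/16$. The limit on the number of leaves is also costly, since it makes the approximation bound in [13] decay only as a power of $1/\log n$.

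This raises the basic question of which patterns and which trees allow heterogeneous effects to be recovered. Our answer is that, for continuous factors, the pattern poses no obstacle beyond those already faced by TWFE. The reason is that treatments are discrete. A treatment matrix that could be mistaken for a change in the baseline must be nearly low rank. It is then nearly constant on a few blocks, and variation of the factors within those blocks reveals the baseline. Our contributions are as follows.

**Identification under every pattern (Theorem 3.3).** We prove stable global identification for all treatment patterns at once. The patterns may depend on the baseline in any way, and no untreated unit or period is required.

**A sharp criterion for large designs (Theorem 3.4).** For exogenous designs with nearly $\min(n,T)^2$ parameters, the strength of identification is governed by an eigenvalue computed from the design alone. The dependence on this eigenvalue is optimal, and so is the order $\min(n,T)^2$.

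**Efficient computation and inference (Theorems 3.7 and 3.8).** We find the global minimizer of the nonconvex least squares problem in polynomial time for fixed $r$. It yields confidence intervals of asymptotically optimal length. Such intervals were left as an open problem in [13].

**Polynomial rates for Lipschitz effects (Corollary 3.9).** We obtain polynomial rates for every pattern, with no density condition on the covariates.

### 1.1 Related literature

Least squares with interactive fixed effects, and the iteration in our last step, are studied by Bai [5]. Treatment indicators are often of low rank and then need separate conditions. Moon and Weidner [15] handle a fixed number of rank-one regressors by assuming that the loadings and factors keep full rank once the regressors' singular vectors are projected out. This is the closest antecedent of our argument. We derive a property of this kind for arbitrary patterns and many regressors. Starting the iteration from a nuclear norm estimate is proposed in [16] under a restricted convexity condition, which we do not need.

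Cardoso, Ferman and Fernandes [6] show that unmodeled heterogeneous effects can be absorbed by the estimated factors. Armstrong, Weidner and Zeleneev [3] allow weak factors when the regressors are far from low rank. We require strong factors but allow low-rank regressors.

Synthetic control [1] and matrix completion [2, 4] impute the baseline from untreated cells. For arbitrary patterns there are entrywise guarantees for additive and rank-one baselines [7], and generic identification under high connectivity [10]. These approaches need untreated observations for every unit and period. The method of [14] takes the potential outcomes themselves to be low rank. For generic subspaces, planted low-rank matrices can be found efficiently [12]. In Theorem 3.4 the subspace is arbitrary and the factors are perturbed, as in smoothed analysis [17].

We use the row selection theorem of [8], and the skeleton identity and maximal volume principle of [11]. That a low-rank matrix with few distinct entries has few distinct rows is folklore in communication complexity.

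### 1.2 General notation

Let $m=\min(n,T)$ and $N=n+T$. The spectral, Frobenius and nuclear norms are $\|A\|$, $\|A\|_F$ and $\|A\|_*$, and $\sigma_j(A)$ is the $j$-th singular value. The entrywise product is $\circ$. A vector is *centered* if it sums to zero, and an $n\times T$ matrix is centered if its rows and columns are. We write $\ddot A$ for the orthogonal projection of $A$ onto the centered matrices.

The letters $c,C$ denote universal positive constants. With $r$ and $\mu\ge4$ as in Section 2, $a\lesssim b$ means $a\le(\mu r)^Cb$. A quantity is *small* if it is at most $(\mu r)^{-C}$ for a sufficiently large $C$. In the proofs, $O(x)$ is a term whose Frobenius norm is $\lesssim x$.

## 2 Model and algorithm

There are $q$ treatments with binary patterns $W_1,\dots,W_q$. Cell $(z,t)$ has covariates $X^{zt}\in\mathbb R^p$ and outcome
$$O_{zt}=\alpha_z+\beta_t+u_z^\top v_t+\sum_{i=1}^q\mathcal T_i(X^{zt})(W_i)_{zt}+e_{zt}.$$
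The fixed effects $\alpha,\beta$ are unrestricted, $u_z,v_t\in\mathbb R^r$, and $r$ is known. Centering every term and dividing by $\sqrt{nT}$ gives
$$Y=M+\Theta+E,\qquad M=UV^\top,$$
where $\Theta$ comes from the treatments and $E$ from the noise. The rows of $U$ are the demeaned $u_z$ divided by $\sqrt n$, and the rows of $V$ are the demeaned $v_t$ divided by $\sqrt T$. We assume $\|U\|,\|V\|\le\mu$ for a known $\mu\ge4$.

A *design* is a space $\mathbf Z=\operatorname{span}\{Z_1,\dots,Z_k\}$ of $n\times T$ matrices used to model the effects. Two kinds are of main interest.

- A *tree design* partitions the cells into at most $\ell$ leaves for each treatment. It is spanned by the products of $W_i$ with the indicators of its leaves, as in [13].
- A *feature design* is spanned by products $W_i\circ\Phi_j$, where $\Phi_1,\dots,\Phi_\ell$ are real matrices, such as basis functions or leaf indicators evaluated at the covariates.

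Let $P$ be the orthogonal projection onto $\ddot{\mathbf Z}$, and let $Q$ project onto its orthogonal complement within the centered matrices. Thus $Q$ returns the residual of the TWFE regression. The approximation error of the design is $\delta=Q\Theta$.

A *contrast* is a number $\theta=\langle w_0,\Theta\rangle$ with $w_0\in\ddot{\mathbf Z}$. When the design contains the true effects, the contrasts are exactly the linear functions of the coefficients that TWFE would identify if $M$ were absent. No others can be identified, because $\alpha$ and $\beta$ are unrestricted. The TWFE estimate is $\langle w_0,Y\rangle$, and its bias is $\langle w_0,M\rangle$.

Let $\mathcal M$ be the set of centered matrices with rank at most $r$ and spectral norm at most $2\mu^2$. The *identification constant* is
$$\lambda=\inf_{M'\in\mathcal M\setminus\{M\}}\frac{\|Q(M'-M)\|_F}{\|M'-M\|_F}.$$
If $\lambda>0$, the noiseless outcomes of a correctly specified design determine $M$, and hence every contrast. Our estimator is
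$$\hat M=\operatorname*{argmin}_{M'\in\mathcal M}\|Q(Y-M')\|_F,\qquad\hat\Theta=P(Y-\hat M),\qquad\hat\theta=\langle w_0,\hat\Theta\rangle.\tag{1}$$

### 2.1 Computing the estimator

For a set $J$ of units, let $D_J$ be the orthogonal projection of $\mathbb R^T$ that removes $\mathbf 1$ and the rows indexed by $J$ of every matrix in $\mathbf Z$.

> **Algorithm 1.**
>
> **Step 1.** Let $M^{\rm cvx}$ minimize $\|Q(Y-M')\|_F$ over centered $M'$ with $\|M'\|_*\le r\mu^2$. Let $y_z$ be row $z$ of $\sqrt nM^{\rm cvx}$.
>
> **Step 2.** For each set $J$ of $r+1$ anchor units:
> - For every unit $z$, find weights $(b_{zj})_{j\in J}$ that sum to one and minimize $\|D_{J\cup\{z\}}(y_z-\sum_jb_{zj}y_j)\|$.
> - Center the columns of the matrix $(b_{zj})$. Among centered matrices whose columns lie in their span, let $M_J$ minimize $\|Q(M^{\rm cvx}-M_J)\|_F$.
>
> Let $M_0$ be the $M_J$ with the smallest value.
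>
> **Step 3.** Iterate $M_{j+1}=\mathrm{SVD}_r\big(M_j+Q(Y-M_j)\big)$, where $\mathrm{SVD}_r$ is the best rank-$r$ approximation.

Step 1 removes the noise, but it may confuse the baseline with the treatment effects. Step 2 separates them by fitting synthetic controls along directions that no treatment effect can reach. Each $M_J$ has rank at most $r$, since the weights sum to one. Step 3 alternates between TWFE regression and principal components. The first two steps take $N^{r+C}$ time.

### 2.2 Comparing two baselines

The following form of the skeleton identity underlies the analysis. It shows that a competing baseline is close to $M$ once the two nearly agree on $r$ test vectors on each side.

**Lemma 2.1.** *Let $\tilde G\in\mathbb R^{n\times r}$ and $\tilde H\in\mathbb R^{T\times r}$ satisfy $U^\top\tilde G=V^\top\tilde H=I$. Let $M'=M+\Delta$ have rank at most $r$, and put $S=\tilde G^\top\Delta\tilde H$. If $\|S\|<1$, then*
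$$M'=(U+\Delta\tilde H)(I+S)^{-1}(V+\Delta^\top\tilde G)^\top.$$

*Proof.* Write $M'=U'V'^\top$ with $r$ columns in each factor. The product $(\tilde G^\top U')(V'^\top\tilde H)=I+S$ is invertible, so both of its factors are. Hence $M'=M'\tilde H(\tilde G^\top M'\tilde H)^{-1}\tilde G^\top M'$, which is the claim. ∎

## 3 Theoretical guarantees

We first bound $\lambda$ from below and then turn to estimation. The proofs are in the appendices.

### 3.1 Identification

We use one of two notions of continuous factors. Neither mentions the treatments.

**Assumption 3.1 (Spread).** For every unit vector $x\in\mathbb R^r$ and every interval $I$, the fraction of units with $x^\top u_z\in I$ is at most $|I|+\iota$. The same holds for the periods and $x^\top v_t$.

This condition is deterministic, and the coefficient of $|I|$ only fixes the scale. The example in the introduction satisfies it with $\iota=1/m$. Independent draws whose projections have densities at most one satisfy it with $\iota$ of order $\sqrt{r/m}$, by the Vapnik–Chervonenkis inequality.

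**Assumption 3.2 (Gaussian component).** We have $u_z=\bar u_z+g_z$ and $v_t=\bar v_t+h_t$, where the $g_z,h_t$ are i.i.d. $\mathcal N(0,I_r)$ and independent of all $\bar u_z,\bar v_t$. In the corresponding decompositions $U=\bar U+G$ and $V=\bar V+H$, we have $\|\bar U\|,\|\bar V\|\le\mu/2$.

The systematic parts $\bar u_z,\bar v_t$ may contain trends, serial correlation and any dependence on the covariates.

**Theorem 3.3.** *Let $\rho=2r+2$.*

*(a) Suppose Assumption 3.1 holds and $(\ell+1)^{q\rho}\le1/(4\iota)$. Then for all patterns $W_1,\dots,W_q$ and every tree design,*
$$\lambda\gtrsim(\ell+1)^{-2q\rho}.$$

*(b) Suppose Assumption 3.2 holds conditionally on $\Phi_1,\dots,\Phi_\ell$. Suppose also that $2^{q\rho}(\rho\ell+1)\le m/4$ and $\rho\log N\le m$. With probability at least $1-Ce^{-cm}$, simultaneously for all patterns $W_1,\dots,W_q$, the feature design satisfies*
$$\lambda\gtrsim2^{-4q\rho}.$$

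For fixed $r$ and $q$, part (a) covers the $O(\log n)$ leaves of [13] with $\lambda$ at least a power of $1/\log n$. In part (b), $\lambda$ stays bounded below with order $m$ features. A union bound extends (b) to any family of $e^{cm/2}$ feature sets. There are at most $(\ell pnT)^\ell$ trees with $\ell$ leaves on given covariates. So (b) also covers trees grown from the outcomes, when $\ell\log(pN)$ is a sufficiently small multiple of $m$.

Beyond $m$ parameters, a design can absorb the entire time path of some combination of units. The next theorem shows that, for exogenous designs, this and its transpose are the only obstructions until $k$ approaches $m^2$. Let $g$ and $h$ be the centered versions of $\mathcal N(0,I_n/n)$ and $\mathcal N(0,I_T/T)$ vectors. Define
$$\gamma=\min\Big\{\min_a\mathbb E\|Q(ah^\top)\|_F^2,\ \min_b\mathbb E\|Q(gb^\top)\|_F^2\Big\},$$
where $a$ and $b$ range over centered unit vectors. This is the share of a random placebo that the TWFE regression leaves unexplained. It is computed from the design by two eigenvalue problems.

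**Theorem 3.4.** *Let $\mathbf Z$ be any design with $\gamma>0$, and suppose Assumption 3.2 holds conditionally on $\mathbf Z$. Let $\varepsilon=(\gamma/\mu r)^{C}$ for a sufficiently large $C$. If $(k+m)\log N\le\varepsilon^4m^2$, then with probability at least $1-Ce^{-\varepsilon^2m}$,*
$$\lambda\gtrsim\sqrt\gamma.$$

To compare $\gamma$ with TWFE, let $\gamma_0=\min_{Z\in\mathbf Z\setminus\{0\}}\|\ddot Z\|_F^2/\|Z\|_F^2$, with $\gamma_0=1$ if $\mathbf Z=\{0\}$. This measures how far the regressors are from being collinear with the fixed effects.

**Proposition 3.5.**

*(a) Every design has $\gamma\ge1-(k+1)/m$.*

*(b) Suppose the $Z_i$ are indicators of disjoint sets, and no unit or period holds more than a fraction $s$ of any set. Then $\gamma\ge1-1/m-s/\gamma_0$.*

*(c) Split the periods in two by fair coin flips. Suppose that, with probability at least $1/2$, both halves have at least $T/4$ periods and both restricted designs have $\gamma_0\ge\gamma_1$. If the same holds for the units, then $\gamma\ge\gamma_1/4$.*

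The main features of the two theorems are unavoidable.

**Proposition 3.6.**

*(a) If $Vx\ne0$ is within distance $\eta$ of a vector with at most $\ell$ distinct entries, some tree design with $\ell$ leaves has $\lambda\le\eta/\|Vx\|$.*

*(b) If $\gamma=0$, then $\lambda=0$ for every baseline of rank $r$. If Assumption 3.2 holds conditionally on $\mathbf Z$ with $\bar U=0$ and $\bar V=0$, then $\lambda\le2\sqrt\gamma$ with probability at least $1/3$ for large $m$.*

*(c) For $n=T$, some tree design with $n(n+1)/2$ leaves has $\gamma=1/2-1/n$, yet has $\lambda=0$ for every baseline of rank $r$.*

By (a), identification under all patterns fails for discrete factors. Applied to a linear trend, it also shows that the bound in Theorem 3.3(a) must decay polynomially in $\ell$.

### 3.2 Estimation error

Let $\mathbf T=\{AV^\top+UB^\top\}$ be the tangent space at $M$, where $A$ and $B$ have centered columns. Letting $M'\to M$ shows that $\|Q\Xi\|_F\ge\lambda\|\Xi\|_F$ for $\Xi\in\mathbf T$. So if $\lambda>0$, each contrast has a unique $\Xi\in\mathbf T$ with $P_{\mathbf T}Q\Xi=P_{\mathbf T}w_0$. Define
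$$w=w_0-Q\Xi.$$
Then $w\perp\mathbf T$, $Pw=w_0$ and $w\in\ddot{\mathbf Z}+\mathbf T$. Hence $w$ has the least norm among matrices with the first two properties. For i.i.d. $\mathcal N(0,\sigma^2)$ noise, $\sigma^2\|w\|_F^2/(nT)$ is therefore the Cramér–Rao bound for $\theta$.

**Theorem 3.7.** *Assume the hypotheses of Theorem 3.3(a), 3.3(b) or 3.4, and let $\lambda_0$ be the lower bound on $\lambda$ given there. In the last case, replace Step 2 by Step 2′ of Appendix D.3, which takes $N^C$ time. With the probability stated in that theorem, the following holds whenever*
$$\zeta:=\|Q(E+\delta)\|\le(\lambda_0/\mu r)^C.$$
*The minimizer $\hat M$ in (1) is unique, and*
$$\|M_j-\hat M\|_F\le(1-\lambda_0^2/4)^j,\qquad\|\hat M-M\|_F\lesssim\zeta/\lambda_0^2.$$
*Every contrast satisfies $\|w_0\|_F\le\|w\|_F\le\|w_0\|_F/\lambda_0$ and*
$$|\hat\theta-\theta-\langle w,E+\delta\rangle|\le(\mu r/\lambda_0)^C\zeta^2\|w_0\|_F.$$

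The noise enters only through $\zeta$, so the patterns and the tree may depend on it. The bound on $\|w\|_F$ says that the factors inflate the TWFE standard error by at most $1/\lambda_0$, however poorly conditioned the TWFE regression is.

For inference, let $\hat w$ be defined like $w$ from the tangent space at $\hat M$, and let $\hat\sigma^2=nT\|Q(Y-\hat M)\|_F^2/\operatorname{rank}Q$.

**Theorem 3.8.** *In any setting of Theorem 3.7, let $\delta=0$. Let the $e_{zt}$ be i.i.d. and independent of the factors and the design, with mean zero, variance $\sigma^2$ and sub-Gaussian norm at most $C\sigma$. Suppose that*
$$(\mu r/\lambda_0)^C(1+\sigma^2)\sqrt N/m\to0.$$
*If the noise is Gaussian, or if $\max_{z,t}|w_{zt}|/\|w\|_F\to0$, then every sequence of contrasts with $w_0\ne0$ satisfies*
$$\frac{\sqrt{nT}\,(\hat\theta-\theta)}{\hat\sigma\|\hat w\|_F}\Rightarrow\mathcal N(0,1),\qquad\frac{\hat\sigma\|\hat w\|_F}{\sigma\|w\|_F}\to1\ \text{in probability}.$$

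No bias correction is needed, even when $k$ is nearly $m^2$. We finally return to the nonparametric problem of [13].

**Corollary 3.9.** *Fix $r,q,p,\mu,\sigma$, and let $n\asymp T$. Let the covariates lie in $[0,1]^p$ and the $\mathcal T_i$ be 1-Lipschitz. Suppose Assumption 3.2 holds conditionally on the covariates, and the noise is as in Theorem 3.8. Take the leaves to be cubes of equal side.*

*(a) For every treatment pattern, even one that depends on the factors, a suitable side length gives*
$$\|\hat\Theta-\Theta\|_F^2=O_P\big((nT)^{-2/(p+2)}+m^{-2/p}\big).$$

*(b) Suppose Assumption 3.2 holds conditionally on the patterns as well, and $\gamma$ is bounded below for side length of order $(nT)^{-1/(p+2)}$. Then the rate is $(nT)^{-2/(p+2)}$.*

The rate $(nT)^{-2/(p+2)}$ is the minimax rate for Lipschitz regression with a known baseline [18]. Part (a) attains it when $p\le2$. The loss is the mean squared error of the centered effects. For the uncentered effects, the same bounds hold up to a factor $1/\gamma_0$, as they do for TWFE.

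## 4 Discussion and Future Work

With continuous factors, a low-rank baseline places no further restriction on the treatment pattern. The effects that TWFE identifies can be estimated efficiently and in polynomial time.

Several limitations remain. We use the exact number of factors, and the factors must be strong. This matters because a spare factor can absorb a block treatment. The bounds in Theorem 3.3 decay exponentially in $qr$, and we do not know whether they must. Theorem 3.8 needs homoskedastic noise and a design that is independent of it. For patterns or trees that react to the noise we have only the expansion in Theorem 3.7. The results are theoretical, and we have not tested the algorithm on data.

## A Proof of Theorem 3.3

We use the following result of [8]. For every matrix $Z$ and integer $\rho$, there are at most $\rho$ rows of $Z$ such that the projection $\Pi_0$ onto their span satisfies
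$$\|Z(I-\Pi_0)\|_F^2\le(\rho+1)\min_{\operatorname{rank}Z'\le\rho}\|Z-Z'\|_F^2.\tag{2}$$

Let $\omega$ be the smallest of $1$, the numbers $\sigma_r(D_JV)$ over sets $J$ of $\rho$ units, and the corresponding numbers for $U$ over sets of $\rho$ periods. The bound $\sigma_r(D_JV)\ge\omega$ then holds for smaller sets $J$ too.

**Lemma A.1.** *Let $M'$ be centered with rank at most $r$, and let $\eta=\|Q(M'-M)\|_F$. If $\eta/\omega^2$ is small, then $\|M'-M\|_F\lesssim\eta/\omega^2$. Consequently $\lambda\gtrsim\omega^2$.*

*Proof.* Let $\Delta=M'-M$, and choose $Z\in\mathbf Z$ with $\|\Delta-\ddot Z\|_F=\eta$. The matrix $Z-\ddot Z$ has rank at most 2, so $Z$ is within $\eta$ of a matrix of rank at most $\rho$. Let $J$ index the rows given by (2). Since $D_J$ annihilates these rows, $\|ZD_J\|_F\lesssim\eta$.

Since $D_J\mathbf 1=0$, the matrix $\ddot ZD_J$ is $ZD_J$ with its columns centered. Therefore $\|\Delta D_J\|_F\lesssim\eta$. Put $\tilde H=D_JV(V^\top D_JV)^{-1}$. Then
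$$V^\top\tilde H=I,\qquad\|\tilde H\|\le1/\omega,\qquad\|\Delta\tilde H\|_F\lesssim\eta/\omega.$$
The transposed argument gives $\tilde G$ with the analogous properties, and so $\|\tilde G^\top\Delta\tilde H\|_F\lesssim\eta/\omega^2$. Lemma 2.1 proves the first claim.

If $M'\in\mathcal M$ and $\eta/\omega^2$ is not small, then $\|\Delta\|_F\lesssim1\lesssim\eta/\omega^2$. This proves the second claim. ∎

It remains to bound $\omega$. By symmetry we consider only $V$.

*Proof of part (a).* Label each cell by recording, for each treatment, either its leaf or the fact that it is untreated. There are at most $(\ell+1)^q$ labels. Group the periods by their labels in the rows $J$. This gives at most $K=(\ell+1)^{q\rho}$ classes, and every vector removed by $D_J$ is constant on each class. For a unit vector $x$, the quantity $\|D_JVx\|^2$ is therefore at least the average squared distance of $x^\top v_t$ from its class mean.

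Place an interval of length $1/(4K)$ around each class mean. By Assumption 3.1, these intervals contain at most a fraction $K(1/(4K)+\iota)\le1/2$ of the values. Hence $\|D_JVx\|^2\ge1/(128K^2)$ and $\omega\ge1/(12K)$. ∎

*Proof of part (b).* Let $K=2^{q\rho}$. Fix $J$ and a partition of the periods into at most $K$ classes. Let $D$ project off the class indicators and their entrywise products with the rows $J$ of $\Phi_1,\dots,\Phi_\ell$. It removes at most $K(\rho\ell+1)\le T/4$ dimensions.

Condition on all but one column of $V$. The distance from the remaining column of $DV$ to the span of the others is the norm of a Gaussian vector. This vector has covariance $I/T$ in some dimension $d\ge3T/4-r\ge T/2$. Multiplying its maximal density by the volume of a ball shows that, for $s<1/3$, its norm is at most $s$ with probability at most
$$(eTs^2/d)^{d/2}\le(3s)^{T/2}.$$

There are at most $N^\rho\le e^T$ sets $J$, at most $K^T$ partitions, and $r\le e^T$ columns. Take $s=e^{-6}/(3K^2)$. With probability at least $1-e^{-T}$, all these distances exceed $s$, and so $\sigma_r(DV)\ge s/\sqrt r$ for every $J$ and every partition.

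Now let the patterns be arbitrary, and group the periods by the values of $W_1,\dots,W_q$ in the rows $J$. For this partition $D_J\succeq D$. Hence $\omega\gtrsim K^{-2}$. Finally, $\|G\|,\|H\|\le2$ with probability at least $1-Ce^{-cm}$, which gives $\|U\|,\|V\|\le\mu$. ∎

Both arguments, run with a single class, also give
$$\sigma_r(U),\ \sigma_r(V)\gtrsim1.\tag{3}$$

## B Proof of Theorem 3.4

We condition on $\mathbf Z,\bar U,\bar V$, and all vectors in $\mathbb R^n$ and $\mathbb R^T$ are centered. Hidden constants do not depend on $\varepsilon$.

Define $\Lambda$ by $a^\top\Lambda a=\mathbb E\|P(ah^\top)\|_F^2$. Its trace is at most $k/T$. Let $\mathcal A$ be the span of its eigenvectors with eigenvalue above $\varepsilon^2/\log N$. Then
$$\dim\mathcal A\le\frac{k\log N}{\varepsilon^2T}\le\varepsilon^2m.$$
Define $\mathcal B\subset\mathbb R^T$ in the same way. Let $\Pi$ and $\Pi'$ project onto the orthogonal complements of $\mathcal A$ and $\mathcal B$. The hypothesis also gives $\log N\le\varepsilon^4m$ and $r\le\varepsilon^2m$.

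**Lemma B.1.** *With probability at least $1-Ce^{-\varepsilon^2m}$, the following statements hold, together with those obtained by exchanging units and periods.*

1. *$\|G\|\le2$, $G^\top U=I+O(\varepsilon)$, and $(I-\Pi)G=O(\varepsilon)$.*
2. *$\|\Pi ZH\|_F\lesssim\varepsilon\|Z\|_F$ for all $Z\in\ddot{\mathbf Z}$.*
3. *$\|Q(AH^\top)\|_F^2\ge\frac\gamma2\|A\|_F^2$ for all $A\in\mathbb R^{n\times r}$ with columns in $\mathcal A$.*
4. *$|\langle Q(AH^\top),L\rangle|\lesssim\varepsilon\|A\|_F\|L\|_*$ for all such $A$, and all $L$ with columns in $\mathcal A+\operatorname{span}U$ and rows in $\mathcal B+\operatorname{span}\bar V$.*

*Proof.* We use Gaussian concentration, the Hanson–Wright inequality and covering bounds from [20].

Statement 1 follows from Gaussian and chi-square tail bounds, since $\dim\mathcal A\le\varepsilon^2n$.

For statement 2, fix a column $h$ of $H$, and consider the operator $\mathsf X:a\mapsto P(\Pi ah^\top)$. It is linear in $h$, and
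$$\|\mathbb E\,\mathsf X^*\mathsf X\|\le\varepsilon^2/\log N,\qquad\|\mathbb E\,\mathsf X\mathsf X^*\|\le1/T\le\varepsilon^2/\log N.$$
If both of these norms are at most $\nu$ for a mean-zero $d_1\times d_2$ Gaussian matrix, its expected norm is at most $\sqrt{2\nu\log(d_1+d_2)}$ [19, Theorem 4.1.1]. So $\mathbb E\|\mathsf X\|\le C\varepsilon$. The norm is 1-Lipschitz in $h$, and hence is $\lesssim\varepsilon$ for all columns with the required probability. Since $\mathsf X^*Z=\Pi Zh$, the statement follows.

For statement 3, fix $A$ with $\|A\|_F=1$. Then $\|Q(AH^\top)\|_F^2$ is a positive semidefinite quadratic form in standard Gaussians. Its mean lies in $[\gamma,1]$, and its matrix has norm at most $1/T$. It deviates from its mean by more than $s\le1$ with probability at most $2e^{-cTs^2}$. Take $s=C\sqrt r\,\varepsilon$ and a union bound over a $1/4$-net of size $e^{Cr\varepsilon^2m}$. The deviation is then at most $2s\le\gamma/2$ for all $A$.

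For statement 4, condition on $G$. For fixed unit vectors $a,a',b$ in the three subspaces, $\langle Q(ah^\top),a'b^\top\rangle$ is a mean-zero Gaussian with variance at most $1/T$. Each subspace has dimension at most $2\varepsilon^2m$. A union bound over nets bounds this trilinear form by $O(\varepsilon)$. Now sum over the columns of $A$ and the singular vectors of $L$. ∎

We work on this event. Statement 1 gives $G^\top\Pi U=I+O(\varepsilon)$, so $\sigma_r(\Pi U)\ge1/4$. The same holds for $\Pi'V$, and in particular (3) holds. Put
$$\tilde G=G(U^\top G)^{-1},\qquad\tilde H=H(V^\top H)^{-1}.$$
Write a centered matrix as $\Delta=P\Delta+Q\Delta$. Statements 1 and 2 give
$$\|\Pi\Delta\tilde H\|_F+\|\Pi'\Delta^\top\tilde G\|_F+\|\tilde G^\top\Delta\tilde H\|_F\lesssim\|Q\Delta\|_F+\varepsilon\|\Delta\|_F.\tag{4}$$
The next lemma controls the components in $\mathcal A$ and $\mathcal B$, which (4) misses.

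**Lemma B.2.** *Let $\Delta=AV^\top+UB^\top+L+R$. Suppose the columns of $A$ and $L$ lie in $\mathcal A$, and the columns of $B$ and $L^\top$ lie in $\mathcal B$. Then*
$$\|A\|_F+\|B\|_F\lesssim\frac{\|Q\Delta\|_F+\|R\|_F}{\sqrt\gamma}+\frac{\varepsilon\|L\|_*}\gamma.$$

*Proof.* Let $x=\|Q(AH^\top)\|_F$ and $s=\|A\|_F+\|B\|_F+\|L\|_*$. We have
$$AH^\top=\Delta-R-(A\bar V^\top+UB^\top+L).$$
Take the inner product with $Q(AH^\top)$, and apply statement 4 to the term in parentheses. This gives
$$x^2\lesssim x(\|Q\Delta\|_F+\|R\|_F)+\varepsilon s\|A\|_F.$$
Statement 3 gives $\|A\|_F\le x\sqrt{2/\gamma}$. Hence
$$\|A\|_F\lesssim\frac{\|Q\Delta\|_F+\|R\|_F}{\sqrt\gamma}+\frac{\varepsilon s}\gamma.$$
Add the same bound for $B$, and use that $\varepsilon/\gamma$ is small. ∎

*Proof of Theorem 3.4.* Let $M'=M+\Delta\in\mathcal M$, so that $\|\Delta\|_F\lesssim1$. If $\|Q\Delta\|_F$ is not small, then $\|\Delta\|_F\lesssim\|Q\Delta\|_F$ and we are done. Otherwise $\eta=\|Q\Delta\|_F+\varepsilon\|\Delta\|_F$ is small.

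Set $A=(I-\Pi)\Delta\tilde H$ and $B=(I-\Pi')\Delta^\top\tilde G$. Both have norm $\lesssim\|\Delta\|_F\lesssim1$. By (4) and Lemma 2.1,
$$\Delta=AV^\top+UB^\top+AB^\top+O(\eta).$$
Apply Lemma B.2 with $L=AB^\top$, whose nuclear norm is $\lesssim\|\Delta\|_F$. We obtain
$$\|\Delta\|_F\lesssim\|A\|_F+\|B\|_F+\eta\lesssim\frac{\|Q\Delta\|_F}{\sqrt\gamma}+\frac\varepsilon\gamma\|\Delta\|_F.$$
The last term is absorbed on the left. ∎

## C Proofs of Propositions 3.5 and 3.6

*Proof of Proposition 3.5.* By symmetry, it suffices to bound $\mathbb E\|Q(ah^\top)\|_F^2$ for a centered unit vector $a$. This equals $1-1/T-\mathbb E\|P(ah^\top)\|_F^2$.

(a) Each element of an orthonormal basis of $\ddot{\mathbf Z}$ contributes at most $1/T$ to the last expectation.

(b) For centered $\Delta$ and $Z\in\mathbf Z$, we have $\langle\Delta,\ddot Z\rangle=\langle\Delta,Z\rangle$. Hence $\|P\Delta\|_F^2\le\|P_{\mathbf Z}\Delta\|_F^2/\gamma_0$, where $P_{\mathbf Z}$ projects onto $\mathbf Z$. By Cauchy–Schwarz,
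$$\mathbb E\|P_{\mathbf Z}(ah^\top)\|_F^2\le\frac1T\sum_{i,t}\frac{\big(\sum_za_z(Z_i)_{zt}\big)^2}{\|Z_i\|_F^2}\le\frac sT\sum_{i,t,z}a_z^2(Z_i)_{zt}\le s.$$

(c) Let $\xi$ be the vector of signs that defines the split. Only covariances matter, so $T\,\mathbb E\|Q(ah^\top)\|_F^2$ is the expectation of
$$\min_{Z\in\mathbf Z,\,a',\,b}\|a\xi^\top-a'\mathbf 1^\top-\mathbf 1b^\top-Z\|_F^2,$$
where $a'$ may be taken centered. On the half where $\xi=\pm1$, the first three terms form an additive matrix. When that half has at least $T/4$ periods, this matrix has squared norm at least $(T/4)\|\pm a-a'\|^2$.

The constant $\gamma_0$ is the squared sine of the smallest angle between a design and the additive matrices. So for a split as in the statement, the minimum is at least
$$\frac{\gamma_1T}4\min_{a'}\big(\|a-a'\|^2+\|a+a'\|^2\big)=\frac{\gamma_1T}2.$$
Such splits have probability at least $1/2$. ∎

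*Proof of Proposition 3.6.* If $a$ is centered and $\Delta=a(Vx)^\top\ne0$, then $M+s\Delta\in\mathcal M$ for $s$ near zero. Hence $\lambda\le\|Q\Delta\|_F/\|\Delta\|_F$.

(a) Treat half of the units in all periods, and let $a$ be their centered indicator. Form the leaves from the level sets of the approximating vector. Then $\|Q\Delta\|_F\le\eta\|a\|$.

(b) By symmetry, suppose that the unit vector $a$ attains $\gamma$. If $\gamma=0$, then $Q(ab^\top)=0$ for every centered $b$. If $\bar V=0$, take $Vx$ to be a column $h$ of $H$. By Markov's inequality, $\|Q\Delta\|_F^2\le2\gamma$ with probability at least $1/2$. Also $\|h\|^2\ge1/2$ with probability tending to one.

(c) Treat every cell, and use the leaves $\{(z,t),(t,z)\}$. On centered matrices, $Q$ takes the antisymmetric part. Thus $\gamma=\frac12\mathbb E[\|h\|^2-(a^\top h)^2]=1/2-1/n$. The choice $a=Vx$ makes $\Delta$ symmetric, so $Q\Delta=0$. ∎

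## D Proof of Theorem 3.7

Let $F=Q(E+\delta)=Q(Y-M)$, so that $\zeta=\|F\|$. By (3), $\sigma_r(M)\gtrsim1$. Fix a radius $\varrho=\lambda_0^2(\mu r)^{-C}$, with $C$ as required in Section D.4. We show that $\|M_0-M\|_F\le\varrho$ and that Step 3 contracts on this ball. The bounds on $M_0$ have slack, so the convex programs need only be solved to inverse polynomial accuracy.

### D.1 Step 1

Since $M$ is feasible,
$$\|Q(M^{\rm cvx}-M)\|_F^2\le2\langle F,M^{\rm cvx}-M\rangle\le4r\mu^2\zeta.$$
Therefore, for some $Z\in\mathbf Z$,
$$M^{\rm cvx}=M+\ddot Z+R,\qquad\|\ddot Z\|_F\lesssim1,\qquad\eta:=\|R\|_F\lesssim\sqrt\zeta.\tag{5}$$

### D.2 Step 2

Here we are in a setting of Theorem 3.3, where $\omega^2\gtrsim\lambda_0$. We may take the $u_z$ to be demeaned. Let $R_z$ be row $z$ of $\sqrt nR$, and put
$$a_z=(u_z,1)\in\mathbb R^{r+1},\qquad s_z^2=1+\|R_z\|^2/\eta^2,$$
with $s_z=1$ if $\eta=0$. The average of $s_z^2$ is at most 2. The average of $a_za_z^\top$ is $\operatorname{diag}(U^\top U,1)$.

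Choose $J$ to maximize the absolute determinant of the vectors $a_j/s_j$, $j\in J$. By Cramer's rule, every $a_z/s_z$ is a combination of them with coefficients in $[-1,1]$. So for each unit vector $x$, (3) gives
$$1\lesssim\frac1n\sum_z(x^\top a_z)^2\le2\Big(\sum_{j\in J}|x^\top a_j|/s_j\Big)^2.$$
The square matrix with columns $a_j/s_j$ thus has least singular value $\gtrsim1$. For every $d\in\mathbb R^J$, it follows that
$$\Big\|\sum_jd_jR_j\Big\|\le\eta\sum_j|d_j|s_j\lesssim\eta\Big\|\sum_jd_ja_j\Big\|.\tag{6}$$

Fix a unit $z$ and weights $b_j$ that sum to one, and write $x=u_z-\sum_jb_ju_j$. In $y_z-\sum_jb_jy_j$ the column means of $Z$ cancel. The projection $D=D_{J\cup\{z\}}$ removes the rest of $\ddot Z$. Using (6) and $\|\sum_jb_ja_j\|\le\|a_z\|+\|x\|$, we get
$$D\Big(y_z-\sum_jb_jy_j\Big)=DVx+O\big(\eta(s_z+\|a_z\|+\|x\|)\big).$$
Some choice of weights gives $x=0$, and $\|DVx\|\ge\omega\|x\|$ always holds. Since $\eta/\omega$ is small, the minimizing weights satisfy $\|x\|\lesssim\eta(s_z+\|a_z\|)/\omega$.

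Averaging the squares over $z$ shows that $U$ is within $O(\eta/\omega)$ of a matrix with columns in the span used for $M_J$. Hence $\|Q(M^{\rm cvx}-M_J)\|_F\lesssim\eta/\omega$. The selected $M_0$ does at least as well, so $\|Q(M_0-M)\|_F\lesssim\eta/\omega$. Lemma A.1 now gives $\|M_0-M\|_F\lesssim\sqrt\zeta/\omega^3$. By the assumption on $\zeta$, this distance is at most $\varrho$.

### D.3 Step 2′

We use the notation of Appendix B, and may assume $\zeta\le\varepsilon^2$. The spaces $\mathcal A$ and $\mathcal B$ are computed from the design. Let $b=(\mu r)^C$, where $C$ is large enough for the feasible point constructed below and does not depend on $\varepsilon$.

> **Step 2′.**
>
> (i) Maximize the trace of $\Gamma=\Pi M^{\rm cvx}\Omega(M^{\rm cvx})^\top\Pi$ over $T\times T$ matrices $\Omega\succeq0$, subject to
> $$\Gamma\preceq I,\qquad\operatorname{tr}\Omega\le b,\qquad\operatorname{tr}(\Pi Z\Omega Z^\top\Pi)\le b\varepsilon^2\|Z\|_F^2\ \text{ for all }Z\in\ddot{\mathbf Z}.$$
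> Let $\hat U$ hold the top $r$ eigenvectors of $\Gamma$. Obtain $\hat V$ from the transposed problem.
>
> (ii) Let $\check M$ minimize $\|Q(M^{\rm cvx}-\check M)\|_F$ over matrices with columns in $\operatorname{span}\hat U+\mathcal A$, rows in $\operatorname{span}\hat V+\mathcal B$, and nuclear norm at most $r\mu^2$.
>
> (iii) Return $M_0=\check M\hat V(\hat U^\top\check M\hat V)^{-1}\hat U^\top\check M$.

The last constraint in (i) is a linear matrix inequality of size at most $k$, so (i) is a semidefinite program.

**Part (i).** Let $\Pi_U$ project onto the span of $\Pi U$. By (5), every feasible $\Omega$ satisfies
$$\Pi M^{\rm cvx}\Omega^{1/2}=\Pi M\Omega^{1/2}+O(\varepsilon).$$
Hence $\operatorname{tr}((I-\Pi_U)\Gamma)\lesssim\varepsilon^2$.

Next, let $H_1=\tilde H(U^\top\Pi U)^{-1/2}$. The columns of $\Pi MH_1$ are orthonormal. By statement 2 of Lemma B.1, the matrix $H_1H_1^\top$ is feasible after rescaling by $1+O(\varepsilon)$, and it achieves trace $r-O(\varepsilon)$. Since $0\preceq\Gamma\preceq I$, the optimal $\Gamma$ satisfies
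$$\|\Gamma-\Pi_U\|_F^2\le r-\operatorname{tr}\Gamma+2\operatorname{tr}((I-\Pi_U)\Gamma)\lesssim\varepsilon.$$
The matrix $\hat U\hat U^\top$ is the rank-$r$ projection nearest to $\Gamma$, so $\hat U\hat U^\top=\Pi_U+O(\sqrt\varepsilon)$. The columns of $\hat U$ are orthogonal to $\mathcal A$. The same conclusions hold for $\hat V$.

**Part (ii).** The projection of $M$ onto the subspace in (ii) is feasible and lies within $O(\sqrt\varepsilon)$ of $M$. So $\Delta=\check M-M$ satisfies $\|Q\Delta\|_F\lesssim\sqrt\varepsilon$.

Project the columns of $\Delta$ onto $\operatorname{span}U+\mathcal A$ and its rows onto $\operatorname{span}V+\mathcal B$. This gives
$$\Delta=USV^\top+AV^\top+UB^\top+L+O(\sqrt\varepsilon),$$
with $A,B,L$ as in Lemma B.2. Because $\sigma_r(\Pi U),\sigma_r(\Pi'V)\ge1/4$, all four coefficients have nuclear norm $\lesssim1$.

Multiply by $\tilde G^\top$ on the left and $\tilde H$ on the right. Statement 1 of Lemma B.1 and (4) show that $S=O(\sqrt\varepsilon)$. Lemma B.2 then gives
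$$\check M=M+L+O\big(\sqrt{\varepsilon/\gamma}\big).$$

**Part (iii).** We have $\hat U^\top L=0$, $L\hat V=0$ and $\sigma_r(\hat U^\top M\hat V)\gtrsim1$. The formula in (iii), applied to $M+L$, therefore returns $M$ exactly. Hence $\|M_0-M\|_F\lesssim\sqrt{\varepsilon/\gamma}$. By the choice of $\varepsilon$, this distance is at most $\varrho$.

### D.4 Step 3

For matrices $F_1,F_2$ with small spectral norms,
$$\big\|\mathrm{SVD}_r(M+F_1)-\mathrm{SVD}_r(M+F_2)-P_{\mathbf T}(F_1-F_2)\big\|_F\lesssim(\|F_1\|+\|F_2\|)\|F_1-F_2\|_F,\tag{7}$$
provided $F_1$ and $F_2$ are centered. To see this, write $\mathsf D(A)=\begin{pmatrix}0&A\\A^\top&0\end{pmatrix}$. For $A$ near $M$,
$$\mathsf D(\mathrm{SVD}_r(A))=\frac1{2\pi i}\oint x\,(x-\mathsf D(A))^{-1}dx.$$
The contour encloses the nonzero eigenvalues of $\mathsf D(M)$, stays at distance at least $\sigma_r(M)/2$ from its spectrum, and has length $\lesssim1$. By the resolvent identity, the derivative at $A$ differs from the derivative at $M$ by $O(\|A-M\|)$ as an operator on Frobenius space. On centered matrices the derivative at $M$ is $P_{\mathbf T}$. This proves (7).

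Step 3 iterates the map
$$\Psi(M')=\mathrm{SVD}_r\big(M+P(M'-M)+F\big).$$
Identification gives $\|P_{\mathbf T}P\|\le\sqrt{1-\lambda_0^2}$. By (7), on the ball of centered matrices with radius $\varrho$ about $M$, the Lipschitz constant of $\Psi$ is at most
$$1-\lambda_0^2/2+O(\varrho+\zeta)\le1-\lambda_0^2/4.$$
The matrix $\Psi(M)-M$ has rank at most $2r$ and spectral norm at most $2\zeta$, so it is $O(\zeta)$. Thus $\Psi$ maps the ball into itself. It has a unique fixed point there, which lies within $O(\zeta/\lambda_0^2)$ of $M$. The iterates converge to it at the stated rate.

Now let $M^*=M+\Delta$ be any minimizer in (1). Then
$$\lambda_0^2\|\Delta\|_F^2\le\|Q\Delta\|_F^2\le2\langle F,\Delta\rangle\lesssim\zeta\|\Delta\|_F,$$
so $M^*$ lies in the ball. For every centered $M'$,
$$\|Q(Y-M')\|_F\le\|M^*+Q(Y-M^*)-M'\|_F,$$
with equality at $M'=M^*$. Among matrices of rank at most $r$, the right side is uniquely minimized by $\Psi(M^*)\in\mathcal M$. Optimality forces $\Psi(M^*)=M^*$. So the minimizer is unique and equals the fixed point.

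### D.5 Error decomposition

Since $w_0\perp Q\Xi$, we have $\|w\|_F^2=\|w_0\|_F^2+\|Q\Xi\|_F^2$. Moreover,
$$\|Q\Xi\|_F^2=\langle P\Xi,w_0\rangle\le\sqrt{\lambda_0^{-2}-1}\,\|Q\Xi\|_F\|w_0\|_F.$$
These facts give the bounds on $\|w\|_F$. From here on, $\lesssim$ and $O(\cdot)$ may also hide powers of $1/\lambda_0$.

Apply Lemma 2.1 with $\tilde G=U(U^\top U)^{-1}$ and $\tilde H=V(V^\top V)^{-1}$, and define the linear maps
$$\mathsf A(\Delta)=\Delta\tilde H-U\tilde G^\top\Delta\tilde H,\qquad\mathsf B(\Delta)=\Delta^\top\tilde G.$$
Every $\Xi'\in\mathbf T$ equals $\mathsf A(\Xi')V^\top+U\mathsf B(\Xi')^\top$. For $\Delta=\hat M-M=O(\zeta)$, the lemma gives
$$\hat M=(U+A)(V+B)^\top,\qquad A=\mathsf A(\Delta)+O(\zeta^2),\qquad B=\mathsf B(\Delta).\tag{8}$$

Let $\hat E=Q(Y-\hat M)=F-Q\Delta$, so that $\|\hat E\|\lesssim\zeta$. Since $\hat M=\mathrm{SVD}_r(\hat M+\hat E)$, we have $\hat E(V+B)=0$ and $(U+A)^\top\hat E=0$. Therefore, for $\Xi'\in\mathbf T$,
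$$\langle\Xi',\hat E\rangle=-\big\langle\mathsf A(\Xi')B^\top+A\mathsf B(\Xi')^\top,\hat E\big\rangle=O(\zeta^2\|\Xi'\|_F).\tag{9}$$

We have $\hat\theta-\theta=\langle w_0,E+\delta-\Delta\rangle$. Substituting $w_0=w+Q\Xi$ and using $w\perp\mathbf T$ gives
$$\hat\theta-\theta=\langle w,E+\delta\rangle-\langle w,AB^\top\rangle-\big\langle\mathsf A(\Xi)B^\top+A\mathsf B(\Xi)^\top,\hat E\big\rangle.\tag{10}$$
The last two terms are $O(\zeta^2\|w_0\|_F)$. ∎

## E Proofs of Theorem 3.8 and Corollary 3.9

We keep the conventions of Section D.5. Condition on the factors and the design, within the event of Theorem 3.7. Equation (9) says that $P_{\mathbf T}\hat E=O(\zeta^2)$, and (8) says that $\Delta-P_{\mathbf T}\Delta=O(\zeta^2)$. Together they give
$$\Delta=\Delta_1+O(\zeta^2),\qquad\Delta_1:=(P_{\mathbf T}QP_{\mathbf T})^{-1}P_{\mathbf T}Q(E+\delta),\tag{11}$$
where the inverse is taken on $\mathbf T$.

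Put $\sigma_0=\sigma/\sqrt{nT}$. For unit vectors $x,y$, the variable $\langle QE,xy^\top\rangle$ has sub-Gaussian norm at most $C\sigma_0$. A net argument gives $\|QE\|\le C\sigma/\sqrt m$ with probability at least $1-e^{-N}$.

*Proof of Theorem 3.8.* Let $P_1$ project onto $Q\mathbf T$, which has dimension at most $rN$. Then $\Delta_1$ depends on $E$ only through $P_1E$, and $Q\Delta_1=P_1E$. By (11),
$$\hat E=(Q-P_1)E+O(\zeta^2).$$
Substituting into (10) gives
$$\hat\theta-\theta=\langle w,E\rangle-R_1-R_2+O(\zeta^3\|w\|_F),$$
where
$$R_1=\big\langle w,\mathsf A(\Delta_1)\mathsf B(\Delta_1)^\top\big\rangle,$$
$$R_2=\big\langle\mathsf A(\Xi)\mathsf B(\Delta_1)^\top+\mathsf A(\Delta_1)\mathsf B(\Xi)^\top,\,(Q-P_1)E\big\rangle.$$

Both are quadratic forms in the independent variables $e_{zt}/\sqrt{nT}$. Such a form with matrix $\mathsf K$ has mean $\sigma_0^2\operatorname{tr}\mathsf K$ and variance at most $C\sigma_0^4\|\mathsf K\|_F^2$.

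- For $R_1$, the matrix is $I_r\otimes w$ composed on each side with a map of norm $\lesssim1$. Its nuclear norm is $\lesssim\|w\|_*\le\sqrt m\|w\|_F$.
- For $R_2$, the matrix has the form $(Q-P_1)\mathsf K'P_1$ with $\|\mathsf K'\|\lesssim\|w\|_F$. Its trace is zero, and its Frobenius norm is $\lesssim\sqrt N\|w\|_F$.

Relative to the standard error $\sigma_0\|w\|_F$, the three remainders are therefore bounded in probability by $(\mu r/\lambda_0)^C$ times
$$\sigma_0\sqrt N+\frac{(\sigma/\sqrt m)^3}{\sigma_0}\le C(1+\sigma^2)\frac{\sqrt N}m.$$
They vanish by assumption. The leading term $\langle w,E\rangle/(\sigma_0\|w\|_F)$ is standard normal for Gaussian noise. Otherwise it converges to a standard normal by Lindeberg's theorem.

By (8), the tangent projections at $\hat M$ and $M$ differ by $O(\zeta)$ in operator norm. Since $P_{\mathbf T}QP_{\mathbf T}\succeq\lambda_0^2I$ on $\mathbf T$, it follows that $\hat w-w=O(\zeta\|w_0\|_F)$.

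Finally, $\operatorname{rank}Q\ge nT/4$ for large $m$ in every setting. The moment formulas above give $\|QE\|_F^2/(\sigma_0^2\operatorname{rank}Q)\to1$ in probability. Since $\hat E=QE+O(\zeta)$, we conclude that $\hat\sigma/\sigma\to1$. ∎

*Proof of Corollary 3.9.* With cubes of side $s$, where $1/s$ is an integer, we have $k\le qs^{-p}$ and $\|\delta\|_F\le q\sqrt p\,s$. Thus $\zeta=O_P(s+m^{-1/2})$.

Write $\hat\Theta-\Theta=PE-P\Delta-\delta$. By (11), up to $O(\zeta^2)$ the first two terms are the image of $E+\delta$ under a linear map of rank at most $k$ and bounded norm. Whenever Theorem 3.7 applies with $\lambda_0$ bounded below, it follows that
$$\|\hat\Theta-\Theta\|_F^2=O_P\Big(s^2+\frac{s^{-p}}{nT}+\frac1{m^2}\Big).$$

For (a), take $s$ to be a sufficiently large constant times $\max\{(nT)^{-1/(p+2)},m^{-1/p}\}$. Then Theorem 3.3(b) applies, with the cube indicators as features.

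For (b), take $s\asymp(nT)^{-1/(p+2)}$. Then $(k+m)\log N=o(m^2)$, so Theorem 3.4 applies. ∎
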